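# What Conservative Hamiltonian Monte Carlo samples when the high density region is thinner than the step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative Hamiltonian Monte Carlo combines an energy-preserving integrator with an approximate Jacobian. With that Jacobian set to one and the implicit equations solved exactly, it accepts every proposal, even on targets far too thin for the Leapfrog integrator. We determine what it then samples in two settings.

First, we fix the step size and shrink a target whose potential is sufficiently regular and convex, and is either even or one-dimensional. For the Average Vector Field scheme, the rescaled stationary distributions converge to the target multiplied by the determinant of an averaged Hessian. This limit is correct only for Gaussians. On the I.I.D. $\gamma$-generalized Gaussian in $\mathbb R^d$ with $\gamma>2$, both this scheme and the symmetrized Itoh–Abe scheme give a limiting radial statistic with $(\gamma-1)d$ degrees of freedom instead of $d$.

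Second, we consider funnels whose thin coordinates have width proportional to the squared step size. We let the step size tend to zero and then the number of iterations tend to infinity, using randomized integration lengths. For Gaussian cross-sections, the Itoh–Abe scheme is unbiased in this limit, while the Average Vector Field scheme multiplies the target by the cube root of the determinant of the conditional precision. A Jacobian approximation that uses only the two endpoints removes this bias.

**Keywords:** Hamiltonian Monte Carlo | energy-preserving integrator | approximate stationarity | stiff limit

---

Hamiltonian Monte Carlo [1] samples a density $\pi\propto e^{-U}$ by integrating the dynamics of $H(q,p)=U(q)+\frac12|p|^2$. If $\pi$ has width $\varepsilon$ in some direction, the Leapfrog integrator needs a step size $\tau\lesssim\varepsilon$ to remain stable. For such targets, McGregor and Wan [2] proposed Conservative Hamiltonian Monte Carlo (CHMC). It uses an energy-preserving integrator, such as the symmetrized Itoh–Abe scheme [3] or the Average Vector Field (AVF) scheme [4].

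These schemes do not preserve volume, so exact stationarity requires a Jacobian in the acceptance probability [5]. McGregor and Wan replace the Jacobian by one and bound the resulting one-step error by $O(\tau^2)$ for a fixed target. The constant in that bound depends on the target. Their most striking experiments, however, use targets so thin that Leapfrog is unstable. This raises a question which the bound cannot answer: *which distribution does CHMC sample when $\varepsilon\ll\tau$?*

Related effects are known for other implicit methods. Ascher and Reich [6] showed that midpoint-type schemes with large steps can follow a spurious differential equation governed by the ratio $\tau^2/\varepsilon$. We borrow their device of removing the alternating sign of the fast variables. Li, Abdulle and E [7] showed that implicit schemes for stiff stochastic equations generally miss the invariant law of the fast variables. Hodgkinson, Salomone and Roosta [8] derived large-step asymptotics for implicit Langevin algorithms. Implicit midpoint samplers with a Metropolis step [9, 10] are exact, at the price of rejections.

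To our knowledge, the limiting law of an energy-preserving sampler has not been identified before. We find it in closed form for two classes of thin targets.

## 1. The thin limit of CHMC

Both integrators of [2] have the form
$$Q=q+\tfrac\tau2(P+p),\qquad P=p-\tau\,\overline\nabla U(q,Q).\tag{1}$$
For the AVF scheme, $\overline\nabla U(q,Q)=\int_0^1\nabla U((1-s)q+sQ)\,ds$. For the symmetrized Itoh–Abe scheme, the $i$-th component of $\overline\nabla U$ is the average of
$$\frac{U(Q_1,\dots,Q_i,q_{i+1},\dots,q_d)-U(Q_1,\dots,Q_{i-1},q_i,\dots,q_d)}{Q_i-q_i}$$
and the same expression with $q$ and $Q$ exchanged. The two schemes coincide on product targets, and in particular when $d=1$.

> **Pseudocode: one iteration of CHMC**
> 1. Given $q^0$, draw $p^0\sim\mathcal N(0,I)$.
> 2. Take $N$ steps of (1) to reach $(q^*,p^*)$.
> 3. Move to $q^*$ with probability $\min(1,\det\mathcal J)$. Otherwise stay at $q^0$.

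We assume that (1) is solved exactly, so there is no energy error. Unless stated otherwise, the approximate Jacobian is $\det\mathcal J=1$.

Our first result concerns targets $U(q)=V(q/\varepsilon)$. Call $V\in C^2(\mathbb R^d)$ an *admissible profile* if its minimum is $V(0)=0$, if $\nabla^2V(x)\succ0$ for $x\ne0$, if $\nabla^2V(x)\succeq mI$ for $|x|\ge1$ and some $m>0$, and if one of the following holds:

- (a) $V$ is smooth and even;
- (b) $d=1$, $V$ is smooth and $V''(0)>0$;
- (c) $d=1$ and $V(x)=|x|^\gamma/\gamma$ with $\gamma>2$.

For even $V$, let $\sigma x=-x$. For $d=1$, let $\sigma x$ be the point on the other side of the origin with the same value of $V$. Define
$$A(x)=\frac12\int_0^1\nabla^2V(tx)\,dt\quad(V\text{ even}),\qquad A(x)=\frac{V'(x)}{x-\sigma x}\quad(d=1).\tag{2}$$
The two formulas agree when both apply. The following theorem is proved in *SI Appendix*, Sections A–F.

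**Theorem 1 (Thin limit of the stationary distribution).** *Let $V$ be admissible, and fix $\tau>0$ and $N\ge1$. Apply CHMC with the AVF scheme to $U(q)=V(q/\varepsilon)$. For all small $\varepsilon$, the chain $x=q/\varepsilon$ has a stationary distribution. As $\varepsilon\to0$, every choice of stationary distributions converges weakly to*
$$\pi_\infty(dx)\ \propto\ e^{-V(x)}\det A(x)\,dx.\tag{3}$$
*This limit equals the rescaled target if and only if $V$ is quadratic.*

The next two corollaries treat the two test distributions of [2], whose exponent we write as $\gamma$. They are proved in *SI Appendix*, Section G. The $\gamma$-generalized $\chi$ distribution with $k$ degrees of freedom has density proportional to $\xi^{k-1}e^{-\xi^\gamma/\gamma}$ on $(0,\infty)$.

**Corollary 1 (Generalized Gaussian).** *Fix $\gamma>2$, $d$, $\tau$ and $N$, and let $U(q)=\|q/\varepsilon\|_\gamma^\gamma/\gamma$ on $\mathbb R^d$. For either scheme and all small $\varepsilon$, CHMC has a unique stationary distribution. As $\varepsilon\to0$, the coordinates of $x=q/\varepsilon$ converge in law to independent variables with density proportional to $|x_i|^{\gamma-2}e^{-|x_i|^\gamma/\gamma}$. Thus $\|x\|_\gamma$ converges in law to the $\gamma$-generalized $\chi$ distribution with $(\gamma-1)d$ degrees of freedom, whereas under the target it has $d$.*

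**Corollary 2 (Generalized $\chi$).** *Fix $\gamma>2$, $\tau$ and $N$, and apply CHMC to the $\gamma$-generalized $\chi$ distribution with $k$ degrees of freedom. Put $\xi_*=(k-1)^{1/\gamma}$ and $\varepsilon=(\gamma\xi_*^{\gamma-2})^{-1/2}$. Stationary distributions exist for large $k$. Under any choice of them, $(\xi-\xi_*)/\varepsilon$ converges in law to $\mathcal N(0,1)$ as $k\to\infty$, just as it does under the target.*

The targets of Theorem 1 could be made thick again by rescaling. A constant rescaling cannot remove a dependence of the width on other variables, and in that case the bias can reach those variables too.

Write $q=(\varepsilon x,y)$, with the thin coordinates $x\in\mathbb R^n$ listed first, and let $U(q)=V(x,y)$. We consider the following three cases. All functions in the table are smooth, $\Omega(y)\succ0$, $\omega_i(y)>0$, and each $\phi_i$ is even with $\phi_i''>0$.

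| Case | $V(x,y)$ | Scheme | $\rho(x,y)$ |
|---|---|---|---|
| I | $V_0(y)+\frac12x^T\Omega(y)x$ | AVF | $(\det\Omega(y))^{1/3}$ |
| II | $V_0(y)+\frac12x^T\Omega(y)x$ | Itoh–Abe | $1$ |
| III | $V_0(y)+\sum_i\omega_i(y)\phi_i(x_i)$ | Itoh–Abe | $\prod_i\phi_i'(x_i)/x_i$ |

The next theorem is proved in *SI Appendix*, Section H.

**Theorem 2 (Thin funnels).** *In each case, assume that $V$ has compact sublevel sets and that $e^{-V}$ and $\rho e^{-V}$ are integrable. Fix $\kappa,T>0$ and set $\varepsilon=\kappa\tau^2$. At each iteration, draw $t$ uniformly from $(0,T)$ and take $N=2\lceil t/(2\tau)\rceil$ steps. Start $(x,y)$ from any fixed absolutely continuous law.*

*As $\tau\to0$, the law of the $j$-th iterate converges weakly to a law $\mu_j$. As $j\to\infty$, the laws $\mu_j$ converge in total variation to*
$$\pi_\infty(dx\,dy)\ \propto\ \rho(x,y)\,e^{-V(x,y)}\,dx\,dy.$$
*If instead $\det\mathcal J=\rho(x^0,y^0)/\rho(x^*,y^*)$, the same statements hold with $\pi_\infty$ replaced by the rescaled target.*

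### Implementation details

In Theorem 1 and its corollaries, (1) always has exactly one solution. In Theorem 2, it has exactly one solution on any given energy sublevel set once $\tau$ is small. Any measurable rule, including rejection, may be used where unique solvability fails. The corrected Jacobian in Theorem 2 is evaluated once per trajectory, whereas the full Jacobian involves determinants at every step.

## 2. Results

### $\gamma$-generalized $\chi$ distribution

Corollary 2 accounts for the accuracy of CHMC on the thinnest examples of [2], where Leapfrog fails. The accuracy has a specific cause: the rescaled potential tends to a parabola. By Theorem 1, this is the only kind of admissible profile whose limit is unbiased. Success on this example therefore does not carry over to other thin targets. For instance, in one dimension $\pi_\infty$ puts mass $\frac12$ on each side of the mode, however skewed $V$ is.

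### I.I.D. $\gamma$-generalized Gaussian

By Corollary 1, the limiting density vanishes at the mode of the target. As $d\to\infty$, the statistic $\|x\|_\gamma^\gamma/d$ tends to $1$ under the target and to $\gamma-1$ under the thin limit. The limiting law thus concentrates on a shell whose radius is too large by the factor $(\gamma-1)^{1/\gamma}$, and its total variation distance from the target tends to one. The slight bias reported in Figure 4 of [2], at a moderate step size, has the same outward direction.

The proof identifies the mechanism. Each step nearly reflects $x$ to $\sigma x$. Once these reflections are removed, the remaining motion is Langevin dynamics in coordinates $\eta$ with $D\eta=A$, as in mirrored Langevin sampling [11]. The factor $\det A$ appears because nothing compensates for this change of variables. One iteration advances the diffusion by time $2N^2\varepsilon^2/\tau^2$.

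### Funnels

For Gaussian cross-sections, the true marginal of $y$ is proportional to $e^{-V_0}(\det\Omega)^{-1/2}$, where the determinant is the Fixman factor [12]. By Theorem 2, the AVF scheme replaces the exponent $-\frac12$ with $-\frac16$, for every $\kappa$.

As an example, take Neal's funnel [13], in which $y\sim\mathcal N(0,9)$ and $x\mid y\sim\mathcal N(0,e^yI_9)$. Here $\rho=e^{-3y}$, so the AVF limit has $y\sim\mathcal N(-27,9)$. The mean is wrong by nine standard deviations, although the energy error is zero and the step size tends to zero. The Itoh–Abe limit is correct on this example.

The Itoh–Abe scheme can also bias the wide variables when the cross-section is not Gaussian. For $n=1$ and $\phi(x)=x^2/2+x^4/4$, Case III multiplies the marginal of $y$ by $1+\mathbb E_\pi[x^2\mid y]$. This factor is strictly decreasing in $\omega(y)$.

## 3. Discussion

Exact energy conservation keeps CHMC stable on thin targets, but neglecting the Jacobian can then cause a bias of order one. In the settings above, the bias is explicit. It depends on the shape of the thin cross-section and on the choice of discrete gradient. This is consistent with the error bound of [2], whose constants depend on the target.

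Several questions remain open. Theorem 2 takes its two limits in a fixed order and does not assert convergence of the stationary distributions. We have not treated curved thin sets, or general profiles in several dimensions that are not even. Finally, the experiments of [2] truncate the nonlinear solver, which reintroduces rejections and may change the limit.

## 4. Materials and methods

All results are analytical. The proofs are in the *SI Appendix*, which follows the references.

---

# SI Appendix

In Sections A–F, $V$ is admissible and $\lambda=2\varepsilon/\tau$ is small. The constants $c,C>0$ do not depend on $\lambda$, $x$ or $p$. Expectations are over $p\sim\mathcal N(0,I)$, and $K$ is the transition operator of the chain.

## A. The reflection and the coordinates $\eta$

Let $G(x,X)=\int_0^1\nabla V((1-s)x+sX)\,ds$. It is symmetric in its two arguments and satisfies $G\cdot(X-x)=V(X)-V(x)$. In the variable $x=q/\varepsilon$, the scheme (1) becomes
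$$P=-p+\lambda(X-x),\qquad G(x,X)=\tfrac\lambda2(p-P).\tag{S1}$$
It conserves $H=V(x)+\frac12|p|^2$.

The matrix
$$B(x,X)=\partial_XG(x,X)=\int_0^1s\,\nabla^2V((1-s)x+sX)\,ds$$
is symmetric, and it is positive definite except possibly at $x=X=0$. Moreover,
$$B(x,X)\succeq\tfrac m{18}I\qquad\text{if }\max(|x|,|X|)\ge4.\tag{S2}$$
Indeed, if such a segment meets the unit ball, it has length at least $3$. The parameters $s$ inside the ball then fill an interval of length at most $\frac23$, and the integral of $s$ over the rest is at least $\frac1{18}$.

Hence $G(x,\cdot)$ is the gradient of a strictly convex function of at least quadratic growth, and so it is a bijection of $\mathbb R^d$. Its unique zero is $\sigma x$. Eliminating $P$ from (S1) gives
$$G(x,X)+\tfrac12\lambda^2(X-x)=\lambda p.$$
This equation likewise has a unique solution, which is $C^1$ in $(x,p)$. In particular, $K$ is Feller.

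Put $\mathcal O=\mathbb R^d$ if $\nabla^2V(0)\succ0$, and $\mathcal O=\mathbb R^d\setminus\{0\}$ otherwise. In the second case $V$ is even. For $x\in\mathcal O$, the function $G$ is smooth near $(x,\sigma x)$; in case (c), this follows by writing it as a difference quotient. The continuous involution $\sigma$ is therefore smooth on $\mathcal O$. Define
$$w(x)=x-\sigma x,\qquad\text{so that }|w(x)|\ge|x|.$$

**Lemma 1.** *There is a homeomorphism $\eta$ of $\mathbb R^d$, restricting to a smooth diffeomorphism of $\mathcal O$, such that*
$$\eta(0)=0,\qquad D\eta(x)=A(x)=B(\sigma x,x),\qquad \eta\circ\sigma=-\eta.$$
*The function $W=V\circ\eta^{-1}$ is even and convex, satisfies $\nabla W=w\circ\eta^{-1}$, and has $\int e^{-W}<\infty$.*

*Proof.* Integration by parts in $s$ gives $B(X,x)(X-x)=G(x,X)-\nabla V(x)$. Taking $X=\sigma x$ yields
$$B(\sigma x,x)\,w(x)=\nabla V(x).\tag{S3}$$
This identifies $B(\sigma x,x)$ with $A(x)$ when $d=1$. For even $V$, the substitution $t=2s-1$ does the same.

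For even $V$, set $\eta(x)=\frac12\int_0^1t^{-1}\nabla V(tx)\,dt$. This map is odd and has derivative $A$. For $d=1$, set $\eta(x)=\int_0^xA$. Differentiating $G(x,\sigma x)=0$ gives
$$A(x)+A(\sigma x)\sigma'(x)=0,\tag{S4}$$
so again $\eta\circ\sigma=-\eta$.

In both cases, (S2) shows that $\eta$ is the gradient of a strictly convex function of at least quadratic growth. It is thus a homeomorphism. Its derivative is invertible on $\mathcal O$.

Since $V\circ\sigma=V$, the function $W$ is even. Equation (S3) gives $\nabla W=w\circ\eta^{-1}$ on $\mathcal O$, and by continuity everywhere. This gradient is monotone: it equals $2\eta^{-1}$ for even $V$, and it is increasing when $d=1$. So $W$ is convex. It has compact sublevel sets and therefore grows at least linearly. ∎

## B. A recursion for one trajectory

Let $(x_k,p_k)$, $0\le k\le N$, be the trajectory starting from $(x,p)$. Define
$$v_k=(-1)^kp_k,\qquad \bar v_k=\tfrac12(v_k+v_{k+1}),\qquad D_k=(-1)^k(x_k-x_{k+1}).$$
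Also set $x_{-1}=\sigma x$ and $\bar v_{-1}=0$, so that $D_{-1}=w(x)$. For $0\le k<N$, (S1) reads
$$v_{k+1}=v_k+\lambda D_k,\qquad G(x_k,x_{k+1})=(-1)^k\lambda\bar v_k.\tag{S5}$$
The second identity also holds for $k=-1$. Subtract two consecutive instances of it and use the symmetry of $G$. This gives
$$B_ka_k=\lambda b_k,\qquad a_k:=D_{k-1}-D_k=(-1)^k(x_{k+1}-x_{k-1}),\qquad b_k:=\bar v_k+\bar v_{k-1},\tag{S6}$$
where $B_k\succeq0$ is the average of $B(x_k,\cdot)$ over the segment from $x_{k-1}$ to $x_{k+1}$.

Energy conservation gives
$$\Delta V:=V(x_N)-V(x)=-\lambda\,p\cdot S-\tfrac12\lambda^2|S|^2,\tag{S7}$$
where
$$S=\sum_{k=0}^{N-1}D_k=Nw-\sum_{k=0}^{N-1}(N-k)a_k.$$
Since $V(x)\ge c|x|^2-C$ and $V(x_k)\le H$, we also have
$$D_*:=\max_{-1\le k<N}|D_k|\le C\sqrt{1+H},\qquad |v_k-p|\le N\lambda D_*,\qquad |V(x_k)-V(x)|\le C\lambda(1+H).\tag{S8}$$

Let $\mathcal G$ be the event $|p|^2\le\lambda^{-1/2}(1+V(x))$. It is symmetric in $p$, and on it
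$$|V(x_k)-V(x)|\le C\lambda^{1/2}(1+V(x)).\tag{S9}$$
By the Gaussian tail bound, $\mathbb E[(1+H)^j;\mathcal G^c]=O(\lambda^3)$ for each $j$, uniformly in $x$. The complement of $\mathcal G$ therefore contributes only $O(\lambda^3)$ to the expected increments below.

## C. Existence and tightness of stationary distributions

**Lemma 2.** *For small $\lambda$, a stationary distribution $\mu_\lambda$ exists, and every such distribution satisfies $\int|w|^2d\mu_\lambda\le C$.*

*Proof.* Choose $R\ge1$ so that $V(x)\ge R/2$ implies $|x|\ge4$. Suppose that $V(x)\ge R$ and that $\mathcal G$ occurs. By (S9), $V(x_k)\ge V(x)/2$, so $B_k\succeq\frac m{18}I$ by (S2). Then (S6) and (S8) give $|a_k|\le C\lambda(|p|+\lambda D_*)$. Since $D_*\le|w|+\sum_k|a_k|$, it follows for small $\lambda$ that
$$|S-Nw|\le C\lambda(|p|+\lambda|w|).$$
Substituting in (S7),
$$\Delta V\le-\lambda N\,p\cdot w-\tfrac14\lambda^2N^2|w|^2+C\lambda^2(|p|^2+\lambda^2|w|^2).$$
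The first term has mean zero on $\mathcal G$. Hence
$$\mathbb E\,\Delta V\le\lambda^2(C-c|w|^2)\qquad\text{if }V(x)\ge R.$$

Take a smooth nondecreasing $\psi$ with $\psi=0$ on $[0,R]$ and $\psi'=1$ on $[2R,\infty)$, and put $F=\psi\circ V$. If $V(x)\ge4R$, the increment of $F$ equals $\Delta V$ on $\mathcal G$. If $V(x)\le4R$, the increment is at most $\psi'(V(x))\Delta V+C(\Delta V)^2$, and $\mathbb E(\Delta V)^2\le C\lambda^2$ by (S8). Thus, for all $x$,
$$KF-F\le\lambda^2(C-c|w|^2).$$
Summing along the chain gives
$$\frac1J\sum_{j<J}K^j|w|^2(x)\le\frac Cc+\frac{F(x)}{c\lambda^2J}.$$
The Cesàro averages of the chain are therefore tight, and the Feller property yields a stationary distribution.

For an arbitrary stationary $\mu_\lambda$, replace $|w|^2$ on the left by $\min(|w|^2,M)$, integrate, and let $J\to\infty$. The reverse Fatou lemma gives $\int\min(|w|^2,M)\,d\mu_\lambda\le C/c$. Now let $M\to\infty$. ∎

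Since $|w|\ge|x|$, the family $(\mu_\lambda)$ is tight. Let $\mu$ be any weak limit point as $\lambda\to0$, and put $\nu=\eta_*\mu$. Then $\int|w|^2d\mu<\infty$.

## D. The limiting stationarity equation

Let $\mathcal Lf=\operatorname{tr}\nabla^2f-\nabla W\cdot\nabla f$.

**Lemma 3.** *For every $f\in C_c^\infty(\mathcal O)$, we have $\int\mathcal Lf\,d\nu=0$.*

*Proof.* Consider $\Gamma(x,X)=G(x,X)-\eta(x)-\eta(X)$ near the graph $X=\sigma x$, $x\in\mathcal O$. By Lemma 1, both $\Gamma$ and $\partial_X\Gamma=B(x,X)-A(X)$ vanish on this graph. In the coordinates $s=\eta(x)+\eta(X)$ and $z=\frac12(\eta(x)-\eta(X))$, Taylor's theorem therefore gives
$$G(x,X)=s+\Gamma_2(z)[s,s]+O(|s|^3)\tag{S10}$$
locally uniformly, for a smooth vector-valued quadratic form $\Gamma_2$. Exchanging $x$ and $X$ shows that $\Gamma_2(-z)=\Gamma_2(z)$.

Choose $r$ and $R\ge1$ so that $\operatorname{supp}f\subset\{r\le W\le R\}$, with $r=0$ if $\mathcal O=\mathbb R^d$ and $r>0$ otherwise. Put $\zeta_k=(-1)^k\eta(x_k)$ and $\zeta=\zeta_0$. If $V(x)\notin[r/2,2R]$, then (S9) shows that $f(\zeta_N)=f(\zeta)=0$ on $\mathcal G$.

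Suppose instead that $V(x)\in[r/2,2R]$, and write $\theta=\lambda(1+|p|)$. On $\mathcal G$, we have $\theta=O(\lambda^{3/4})$, and all $x_k$ lie in a fixed compact subset of $\mathcal O$. By (S2) and compactness, $B_k\succeq cI$. Equations (S5) and (S6) then give
$$x_k=\sigma^kx+O(\theta),\qquad \bar v_k=p+(k+\tfrac12)\lambda w+O(\theta^2).$$
Apply (S10) to the pair $(x_k,x_{k+1})$, for which $s=(-1)^k(\zeta_k-\zeta_{k+1})$ and $z=(-1)^k\zeta+O(\theta)$. Together with (S5), this gives
$$\zeta_{k+1}=\zeta_k-\lambda\bar v_k+(-1)^k\lambda^2\Gamma_2(\zeta)[p,p]+O(\theta^3).$$
Summing over $k$ and using $w=\nabla W(\zeta)$,
$$\zeta_N=\zeta-N\lambda p-\tfrac12N^2\lambda^2\nabla W(\zeta)+\mathbf 1_{N\text{ odd}}\,\lambda^2\Gamma_2(\zeta)[p,p]+O(\theta^3).$$
Let $\beta(\zeta)=\mathbb E\,\Gamma_2(\zeta)[p,p]$, which is an even vector field. Uniformly over all $x$, we obtain
$$\mathbb Ef(\zeta_N)-f(\zeta)=\tfrac12N^2\lambda^2\mathcal Lf(\zeta)+\mathbf 1_{N\text{ odd}}\,\lambda^2\beta\cdot\nabla f(\zeta)+O(\lambda^3).\tag{S11}$$

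If $N$ is even, then $\zeta_N=\eta(x_N)$, so the left side integrates to zero against $\mu_\lambda$. Dividing by $\lambda^2$ and passing to the limit proves the claim.

If $N$ is odd, then $\zeta_N=-\eta(x_N)$. Integrating (S11) and passing to the limit first shows that $\nu$ is symmetric. For even $f$, the left side integrates to zero against $\mu_\lambda$, and the odd function $\beta\cdot\nabla f$ integrates to zero against $\nu$. This proves the claim for even $f$. For odd $f$, it holds because $\mathcal Lf$ is odd. ∎

## E. Degenerate minima

When $\nabla^2V(0)$ is singular, Lemma 3 says nothing about the origin. We must rule out an atom there. In one dimension, we must also determine the masses of the two half-lines.

**Lemma 4.** *If $\nabla^2V(0)$ is singular, then $\mu(\{0\})=0$.*

*Proof.* By (S8), $b_0=p+O(\lambda D_*)$ and $b_k=2p+O(\lambda D_*)$ for $k\ge1$. We also have $|a_k|\le2D_*$, and (S6) gives $b_k\cdot a_k=\lambda^{-1}a_k\cdot B_ka_k\ge0$. Replacing $p$ by $b_0$ or $b_k/2$ in each term $p\cdot a_k$ of (S7), we find
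$$\Delta V\ge-\lambda N\,p\cdot w+\lambda\,b_0\cdot a_0-C\lambda^2(1+H).$$

Let $\psi$ be smooth and nondecreasing, with $\psi(v)=v$ on $[0,1]$ and $\psi$ constant on $[2,\infty)$. Put $F=\psi\circ V$. Using Taylor's theorem where $V\le3$, and (S9) where $V\ge3$, we obtain
$$KF-F\ge\lambda^2\big(\mathbf 1_{V\le1}\Theta_\lambda-C\big),\qquad \Theta_\lambda(x)=\mathbb E\,[b_0\cdot B_0^{-1}b_0].$$
Here $B_0$ is invertible unless $x=p=0$. Since $F$ is bounded, stationarity gives $\int_{V\le1}\Theta_\lambda\,d\mu_\lambda\le C$.

Let $e$ be a unit null vector of $\nabla^2V(0)$. Fix $p$ and let $(x,\lambda)\to(0,0)$. Then $b_0\to p$ and, by (S8), $x_1\to0$. So $B_0\to\frac12\nabla^2V(0)$. For almost every $p$, it follows that
$$b_0\cdot B_0^{-1}b_0\ge\frac{(b_0\cdot e)^2}{e\cdot B_0e}\longrightarrow\infty.$$
By Fatou's lemma, $\Theta_\lambda(x)\to\infty$. For each $M$, some open ball about the origin therefore has $\mu_\lambda$-mass at most $C/M$ for all small $\lambda$. This bound passes to $\mu$. ∎

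**Lemma 5.** *Let $d=1$, let $V$ be even, and let $\lambda$ be small. Then $K(x,E)>0$ for every $x$ and every Borel set $E$ of positive Lebesgue measure. Consequently, $\mu_\lambda$ is unique and symmetric.*

*Proof.* With $u_k=(-1)^kx_k$, (S5) gives $G(u_k,-u_{k+1})=\lambda\bar v_k$. The left side is strictly decreasing in $u_{k+1}$ and vanishes at $u_{k+1}=u_k$.

Fix $x$ and let $p\to+\infty$. By (S8), all $\bar v_k$ with $0\le k<N$ are eventually positive, so $u_N\le u_1=-x_1\to-\infty$. Similarly, $u_N\to+\infty$ as $p\to-\infty$. Thus $p\mapsto x_N$ is a $C^1$ map onto $\mathbb R$. It sends null sets to null sets, so the preimage of $E$ has positive measure.

Every stationary distribution therefore charges every set of positive Lebesgue measure, and no two are mutually singular. Two distinct stationary distributions would produce mutually singular ones through the Jordan decomposition of their difference. This proves uniqueness. Symmetry follows because the chain commutes with $x\mapsto-x$. ∎

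## F. Proof of Theorem 1

By Lemma 3 and elliptic regularity, $\nu=he^{-W}d\eta$ on $\mathcal O$, where $h\ge0$ is smooth and
$$\nabla\cdot(e^{-W}\nabla h)=0.\tag{S12}$$
By Lemma 4, $\nu(\mathcal O)=1$. We show that $h$ is constant.

*The case $d\ge2$.* Test (S12) against $\chi^2/(1+h)$, where $\chi\in C_c^\infty(\mathcal O)$. The Cauchy–Schwarz inequality gives
$$\int\chi^2|\nabla\log(1+h)|^2e^{-W}\le4\int|\nabla\chi|^2e^{-W}.$$
There are cutoffs $\chi\to1$ on $\mathcal O$ for which the right side tends to zero. At infinity, this uses the integrability of $e^{-W}$. At the origin, it uses $e^{-W}\le1$ and the fact that a point has zero capacity when $d\ge2$. Since $\mathcal O$ is connected, $h$ is constant.

*The case $d=1$.* On $(0,\infty)$, the flux $e^{-W}h'$ is a constant $j$. Let $\psi$ be smooth, equal to $0$ on $[0,1]$ and equal to $1$ on $[2,\infty)$. Put $f_R=\mathbf 1_{\eta>0}\,\psi(W/R)$. Integration by parts gives $\int\mathcal Lf_R\,d\nu=-j$.

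On the other hand, $W'=w$, and (S4) gives $W''=1/A(x)+1/A(\sigma x)$. By (S2), $W''$ is bounded where $W$ is large. Hence $|\mathcal Lf_R|\le C(1+w^2)/R$ for large $R$. Letting $R\to\infty$ gives $j=0$. The same argument applies on $(-\infty,0)$.

If $\mathcal O=\mathbb R$, then $h$ is constant. Otherwise $V$ is even, and Lemma 5 shows that the constant values of $h$ on the two half-lines agree.

In all cases $\nu\propto e^{-W}d\eta$, and changing variables gives $\mu=\pi_\infty$. The family $(\mu_\lambda)$ is tight and has this single limit point, so it converges.

*Characterization of the unbiased case.* The limit equals the target exactly when $\det A$ is constant. This holds if $V$ is quadratic. Conversely, suppose that $\det A$ is constant. If $d=1$, then $A$ is constant. If $d\ge2$, then $A=D\eta$ is the Hessian of a smooth convex function. The Jörgens–Calabi–Pogorelov theorem [14] states that a smooth convex function on $\mathbb R^d$ with constant positive Hessian determinant is a quadratic polynomial. So $A$ is constant in this case too.

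It follows that $\eta$ is linear, so $\sigma=-\mathrm{id}$ and $V$ is even. Formula (2) at the point $sx$ now reads $\int_0^s\nabla^2V(tx)\,dt=2sA$. Differentiating in $s$ gives $\nabla^2V\equiv2A$. ∎

## G. Proofs of the corollaries

*Proof of Corollary 1.* Under either scheme, the coordinates evolve independently by the one-dimensional chain of case (c). By Lemma 5 and Fubini's theorem, the product kernel charges every set of positive Lebesgue measure. As in that lemma, its stationary distribution is unique. It is therefore the product of the one-dimensional stationary distributions.

Theorem 1 applies to each factor, with $A(x)=\frac12|x|^{\gamma-2}$. In the limit, $|x_i|^\gamma/\gamma$ has the Gamma distribution of shape $(\gamma-1)/\gamma$, so $\|x\|_\gamma^\gamma/\gamma$ has shape $(\gamma-1)d/\gamma$. Under the target, the shapes are $1/\gamma$ and $d/\gamma$. Finally, $\xi$ is $\gamma$-generalized $\chi$ with $k$ degrees of freedom exactly when $\xi^\gamma/\gamma$ is Gamma of shape $k/\gamma$. ∎

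*Proof of Corollary 2.* Put $\ell=\xi_*/\varepsilon=\sqrt{\gamma(k-1)}$. On $(-\ell,\infty)$, the profile $V_k(x)=U(\xi_*+\varepsilon x)-U(\xi_*)$ satisfies
$$V_k''(x)=\frac{t^{-2}+(\gamma-1)t^{\gamma-2}}{\gamma}\ge\frac1\gamma,\qquad t=1+x/\ell.$$
As $k\to\infty$, we have $\lambda\to0$, and $V_k\to x^2/2$ with all derivatives on compact sets. The statement about the target follows by dominated convergence.

Since $V_k$ is strongly convex and blows up at $-\ell$, the difference quotient $G(x,\cdot)$ increases from $-\infty$ to $\infty$ on $(-\ell,\infty)$. Thus (S1) is uniquely solvable there, and $B\ge1/(2\gamma)$ everywhere.

The estimates of Sections B and C use only this lower bound, the inequality $x^2\le2\gamma V_k(x)$, and $|w|\ge|x|$. They therefore hold uniformly in $k$. So stationary distributions exist and have uniformly bounded second moments.

The expansion (S11) additionally uses derivative bounds on a fixed compact set, which are also uniform in $k$. Its coefficients, and the map $\eta$, converge locally uniformly to those for $V=x^2/2$. Every limit point thus satisfies the conclusion of Lemma 3 for $V=x^2/2$. Section F identifies it as $\mathcal N(0,1)$. ∎

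## H. Proof of Theorem 2

*The scheme in alternating variables.* Let $p$ and $r$ be the momenta of the thin and wide coordinates. Let $(G_x,G_y)$ be the discrete gradient of $V$. It is smooth, because each difference quotient is an average of a partial derivative. Since $V$ is even in $x$, the map $(x,X)\mapsto(-x,-X)$ changes the sign of $G_x$ and preserves $G_y$.

Put $u_k=(-1)^kx_k$ and $v_k=(-1)^kp_k$, and write
$$g=G_x(u,y;-u',y'),\qquad \tilde g=G_y(u,y;-u',y').$$
Both discrete gradients commute with rescaling of the coordinates. Since $2\varepsilon/\tau=2\kappa\tau$, each step of (1) becomes
$$g=\kappa\tau(v+v'),\quad v'=v+2\kappa\tau(u+u'),\quad y'=y+\tfrac\tau2(r+r'),\quad r'=r-\tau\tilde g.\tag{S13}$$

Let $L(y)$ be the lower triangular matrix with $L+L^T=\Omega$. Direct substitution gives
$$\begin{aligned}
\text{I:}&\quad g=\int_0^1\Omega(y+s(y'-y))\,\big((1-s)u-su'\big)\,ds,\\
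\text{II:}&\quad g=\tfrac12\big(L(y)^T+L(y')\big)u-\tfrac12\big(L(y)+L(y')^T\big)u',\\
\text{III:}&\quad g_i=\tfrac12\big(\omega_i(y)+\omega_i(y')\big)\int_0^1\phi_i'\big((1-s)u_i-su_i'\big)\,ds.
\end{aligned}$$
In each case, when $y'=y$ the function $g$ vanishes exactly at $u'=u$. Near that point,
$$g=-\mathcal A\,(u'-u)-\mathcal C\,(y'-y)+O(|u'-u|^2+|y'-y|^2).$$
Write $\dot\Omega=\sum_lr_l\partial_l\Omega$, and define $\dot L$ similarly. Using $\int_0^1s(1-2s)\,ds=-\frac16$ in Case I, the coefficients are as follows.

| Case | $\mathcal A$ | $\mathcal Cr$ |
|---|---|---|
| I | $\frac12\Omega$ | $\frac16\dot\Omega u$ |
| II | $\frac12\Omega$ | $\frac12(\dot L^T-\dot L)u$ |
| III | $\operatorname{diag}\big(\omega_i\phi_i'(u_i)/(2u_i)\big)$ | $0$ |

*Convergence to a flow.* Start in a compact set $\{H\le E\}$. Every solution of (S13) conserves $H$ and so remains in this set. At $\tau=0$, the only solution is the starting point, and the derivative of the system in the primed variables is invertible because $\mathcal A\succ0$.

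By compactness and the implicit function theorem, (S13) has exactly one solution for all small $\tau$. The one-step map is $\mathrm{id}+\tau Z+O(\tau^2)$, uniformly on $\{H\le E\}$, where $Z$ is the vector field
$$\dot u=-\mathcal A^{-1}(2\kappa v+\mathcal Cr),\qquad \dot v=4\kappa u,\qquad \dot y=r,\qquad \dot r=-G_y(u,y;-u,y).\tag{S14}$$
Expanding the conservation of $H$ to first order in $\tau$ gives $Z\cdot\nabla H=0$. The flow $\Phi_t$ of $Z$ therefore exists for all time. By the usual convergence argument for consistent one-step methods, the $N$-step map converges to $\Phi_t$ uniformly on $\{H\le E\}$.

Since $N$ is even, $x_N=u_N$. Use the same initial point, momenta and times $t$ for every $\tau$. By induction on $j$, the $j$-th CHMC iterate converges almost surely to the $j$-th iterate of a limiting chain $K_0$. This chain refreshes $(v,r)$ and then follows $\Phi_t$ for the random time $t$.

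*The invariant density.* In (S14), $\dot v$ and $\dot r$ do not depend on the momenta, and $\dot y$ does not depend on $y$. Hence $\operatorname{div}Z=\operatorname{div}_u\dot u$.

- In Case I, $\operatorname{div}Z=-\frac13\operatorname{tr}(\Omega^{-1}\dot\Omega)=-Z\cdot\nabla\log\rho$.
- In Case II, $\operatorname{div}Z=-\operatorname{tr}(\Omega^{-1}(\dot L^T-\dot L))=0$, because this is the trace of a symmetric matrix times an antisymmetric one.
- In Case III, $\rho$ does not depend on $y$, and $\rho\dot u_i$ does not depend on $u_i$.

Thus $\operatorname{div}(\rho Z)=0$ in each case, and $\Phi_t$ preserves the density $\rho e^{-H}$. Negating the momenta reverses (S14). So $\Phi_t$ followed by this negation is a measure-preserving involution, and $K_0$ is reversible with respect to $\pi_\infty\propto\rho e^{-V}$.

*Convergence of the limiting chain.* Write $a=(u,y)$. By (S14), $\dot a=\Lambda(a)(v,r)$ for an invertible block triangular matrix $\Lambda(a)$. Let $a_t$ be the position at time $t$. As $(a,t)\to(a_0,0)$, the map $(v,r)\mapsto(a_t-a)/t$ converges to $\Lambda(a_0)$ in $C^1$ on the unit ball.

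Apply the inverse function theorem for $t\in(t_0/2,t_0)$, with $t_0$ small. It gives a ball $\mathcal B$ about $a_0$ and a constant $c>0$ such that
$$K_0(a,E)\ge c\,\mathrm{Leb}(E\cap\mathcal B)\qquad\text{for all }a\in\mathcal B\text{ and Borel }E.\tag{S15}$$
Any two points are joined by a finite chain of overlapping balls of this kind. Hence $K_0$ is Lebesgue-irreducible and aperiodic.

An irreducible, aperiodic chain with a stationary distribution converges to it in total variation from almost every starting point with respect to that distribution [15, Theorem 4]. Since $\pi_\infty$ has a positive density, convergence holds for every absolutely continuous initial law.

*The corrected Jacobian.* The acceptance probability $\min(1,\rho(a)/\rho(a^*))$ is continuous and positive. Using also the same uniform acceptance variables for every $\tau$, the iterates again converge almost surely. Their limit is the Metropolis chain with proposal $K_0$.

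Since $K_0$ is reversible for $\rho e^{-V}$, this Metropolis chain is reversible for $e^{-V}$. It satisfies (S15) with a smaller constant, and so it converges to the rescaled target. ∎
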